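# A Metric Internal Model Principle for Scalable Disturbance Rejection in Lipschitz Networks with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex integral control rejects polynomial disturbances of degree below $m$ without amplifying bounded ones, at the price of $m$ integrators for each state of each agent. We determine how many are needed when the spatial profile of the polynomial lies in a known set $\mathcal V$. The agents are fully actuated and measure their own tracking errors, their dynamics and couplings are globally Lipschitz, and delays are bounded. Protocols may be nonlinear, time-varying and shared among agents. Their Lipschitz constants, and an exponential input-to-state bound on agents and layers, must be uniform in the network size $N$. We prove that the least number of states is, up to a factor $m+1$, the least dimension of a max-norm space in which $\mathcal V$ embeds with bounded distortion.

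Suppose that at most $s$ unknown agents carry a polynomial. Every linear protocol then needs the full number of integrators. For fixed $m$ and agent dimension, a nonlinear protocol needs only $O(s\log(2N/s))$, with gains of order $(\log\log s)^2$ that do not depend on $N$. At these gains the count is optimal up to a factor $O(\log\log\log s)$. For one source of unknown location whose effect decays linearly with graph distance, the count is bounded on square grids, at most logarithmic on planar graphs, and at least a power of $N$ on bounded-degree expanders.

**Index Terms.** Large-scale systems, multiplex networks, internal model principle, time delays, disturbance propagation, metric embeddings.

## I. INTRODUCTION

A large network is expected to follow a desired behaviour, to cancel the disturbances for which a model is available, and to keep all others from growing as they spread. It is called *scalable* if it does so with bounds that are independent of the number $N$ of agents. Xie and Russo [1] obtained this property for nonlinear networks with delays and polynomial disturbances by stacking $m$ layers of integrators on top of the agents. Their bounds do not grow with $N$, but their controller does, since every layer is as large as the network. In their largest simulation, 7440 integrators protect 1860 robots against polynomials that act on two of them.

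This paper asks how thin the layers can be. For linear control the answer is the internal model principle, which requires a copy of the disturbance generator in every channel that might be hit. We show that nonlinear scalable control obeys a different principle: the layers must hold a copy of the set of disturbance profiles *as a metric space*, and such a copy is enough.

### A. RELATED WORKS

*Network scalability and disturbance rejection.* Sufficient conditions for non-amplification in delayed nonlinear networks are given in [2], and constant disturbances are rejected in string stable platoons in [3]. Polynomials are treated in [1] and, for heterogeneous delays, in [4]. The cost of replicating integrators at every node motivates [5], where the number of layers is adapted online. In all these integral designs the number of controller states is proportional to $N$.

*The order of internal models.* The linear principle is due to Francis and Wonham [6], and reduced linear models for restricted uncertainty are studied in [7]. A nonlinear necessity theorem is proved in [8]. The closest work on regulation is [9], [10], where the steady-state generator is mapped injectively into the controller and recovered by a continuous left inverse. Minimal orders for local regulation are studied in [11]. These results concern one plant at a time and do not give gains that are uniform over a growing family.

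*Embeddings and sparse codes.* Compressed sensing recovers $s$-sparse vectors from $O(s\log(N/s))$ linear measurements, stably in the Euclidean norm [12]. Lipschitz encoder–decoder pairs are studied in [13]. Scalability calls for the max norm instead. In that norm, a finite set $X$ of non-negative $s$-sparse vectors embeds in dimension $O(s\log|X|)$ by taking maxima over groups of coordinates [14]. The same operation covers all non-negative $s$-sparse vectors if the groups form a superimposed code [15], which costs about $s^2\log N$ groups.

*Summary.* To our knowledge, the order required for scalable rejection has not been characterised. Nor do we know of an earlier max-norm embedding of all sparse vectors with bounded distortion and dimension nearly linear in $s$.

### B. STATEMENT OF CONTRIBUTIONS

We consider fully actuated Lipschitz networks and Lipschitz protocols, as defined in Section III.

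**(i)** For an arbitrary profile set, we prove that scalable protocols of a given order exist, up to a factor $m+1$, if and only if the set embeds with bounded distortion in a max-norm space of that dimension. The protocol is explicit, makes the closed loop contracting, and tolerates unknown heterogeneous delays below a known bound.

**(ii)** We construct a nearly optimal embedding of the sparse profiles. For a fixed number of disturbed agents, the least order is $\Theta(\log N)$.

**(iii)** We show that linear methods cannot give this saving. Linear protocols need as many states as in [1], and layers driven by linear measurements need $\Omega(N)$ of them.

**(iv)** We show that the number of unknown parameters does not determine the order. With one unknown location and one polynomial amplitude, the order ranges from $O(1)$ to $N^{\Omega(1)}$, depending on the graph.

The saving concerns states only. The protocol uses a common clock, and its wiring and static maps still grow with $N$.

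Section II collects the preliminaries and Section III states the problem. Section IV gives the results, which Section V evaluates on the formation of [1]. Section VI concludes, and the proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

Throughout, $|\cdot|$ is the max norm, and product spaces carry the maximum of the norms of their factors. Maxima, minima and positive parts $(\cdot)_+$ of vectors are taken componentwise. Euler's number is written $\mathrm e$. Given a delay bound $\tau\ge0$, the history of a signal $x$ is $x_t=x(t+\cdot)|_{[-\tau,0]}$, and $\|x_t\|$ is its supremum norm.

A map $E$ from a metric space into $\mathbb R^Q$ is an *embedding with distortion* $\Delta\ge1$ if, after rescaling,
$$\Delta^{-1}\operatorname{dist}(v,v')\le|E(v)-E(v')|\le\operatorname{dist}(v,v').$$

**Definition 1.** A *code* of length $Q$ and distortion $\Delta\ge 1$ for $\mathcal V\subset\mathbb R^M$ consists of a 1-Lipschitz map $E:\mathbb R^M\to\mathbb R^Q$ and a $\Delta$-Lipschitz map $D:\mathbb R^Q\to\mathbb R^M$ with $D(E(v))=v$ for all $v\in\mathcal V$. The least possible length is denoted by $\dim_\Delta\mathcal V$.

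A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [16]. Applying this to each coordinate of an embedding and of its inverse gives the first lemma.

**Lemma 1.** *A set $\mathcal V$ has a code of length $Q$ and distortion $\Delta$ if and only if it embeds in $\mathbb R^Q$ with distortion $\Delta$.*

The following known results are used only in Proposition 4.

**Lemma 2.** *There is an absolute constant $C$ such that, for $N\ge2$:*

1. *the path metric of a connected planar graph on $N$ vertices embeds with distortion $C$ in dimension at most $C\ln N$ [17];*
2. *for each integer $L\ge2$, every $N$-point metric space embeds with distortion $2L-1$ in dimension at most $CLN^{1/L}\ln N$ [18].*

## III. THE SET-UP

The network has $N$ agents with states $x_i\in\mathbb R^n$ and dynamics
$$\dot x_i=f_i(x_i,t)+g_i(x_t,t)+u_i+d_i .$$
The term $g_i$ collects the fixed couplings of agent $i$, delayed or not. The desired solution $x^*$ solves these equations for $u=d=0$. With $M=nN$, the error $e=x-x^*\in\mathbb R^M$ obeys
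$$\dot e=F(t,e_t)+u+d,\qquad F(t,0)=0. \tag{1}$$
We assume that $F$ is measurable in $t$ and that, for some $\ell\ge1$,
$$|F(t,\varphi)-F(t,\psi)|\le\ell\|\varphi-\psi\|. \tag{2}$$
Only $\ell$ and $\tau$ are known to the designer, and neither depends on $N$. The topology and the delays are otherwise arbitrary, and the agents may be heterogeneous and unstable.

As in [1], the disturbance is $d=\bar d+w$. The residual $w$ is bounded and measurable, and may act on every agent. For a non-empty *profile set* $\mathcal V\subset\mathbb R^M$ and an integer $m\ge1$, the modelled part belongs to
$$\mathcal P_m(\mathcal V)=\{\text{polynomials }\bar d\text{ of degree}<m\text{ with }\bar d(t)\in\mathcal V\text{ for all }t\in\mathbb R\}.$$
The setting of [1] is $\mathcal V=\mathbb R^M$. Our main example is the set $\mathcal S_s$ of vectors that are non-zero on at most $s$ agents, where $1\le s\le N$. The class $\mathcal P_m(\mathcal S_s)$ consists of arbitrary polynomials of degree below $m$ acting on at most $s$ unknown agents.

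### A. MULTIPLEX ARCHITECTURE

A *protocol of order* $K$ is a system
$$\dot z=a(t,z,e_t),\qquad u=b(t,z,e_t),\qquad z\in\mathbb R^K. \tag{3}$$
The maps $a,b$ are measurable in $t$, and $a(\cdot,0,0)$ and $b(\cdot,0,0)$ are locally bounded. The protocol is *$\Gamma$-Lipschitz* if both maps are $\Gamma$-Lipschitz in $(z,e_t)$ for every $t$. The closed loop then has unique global Carathéodory solutions.

The architecture of [1] has $m$ layers of $M$ states each. Ours will have $m+1$ shared layers of $Q$ states each. The lower bounds apply to the whole class (3), centralised protocols included.

### B. NETWORK SCALABILITY AND CONTROL GOAL

**Definition 2.** Let $\Gamma\ge1$ and $\lambda>0$. A $\Gamma$-Lipschitz protocol is *$(\Gamma,\lambda)$-scalable for $\mathcal V$* if each $\bar d\in\mathcal P_m(\mathcal V)$ admits a function $z^{\bar d}$ with the following property. Along every solution with $d=\bar d+w$, the quantity $\rho(t)=\max\{\|e_t\|,|z(t)-z^{\bar d}(t)|\}$ satisfies
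$$\rho(t)\le\Gamma\mathrm e^{-\lambda(t-t_0)}\rho(t_0)+\Gamma\sup|w|,\qquad t\ge t_0\ge0. \tag{4}$$

Thus $\bar d$ is rejected, and $w$ is amplified neither in the agents nor in the layers. An estimate of this form is what the proof of [1, Proposition 1] establishes, with $z^{\bar d}=-(\bar d,\dot{\bar d},\dots,\bar d^{(m-1)})$. Taking $w=0$ and $\rho(0)=0$ in (4) shows that $(0,z^{\bar d})$ is a solution for $d=\bar d$.

Definition 1 of [1] bounds only the agents and allows arbitrary comparison functions. To cover that notion as well, we prove the lower bounds for our two examples also under the following consequence of it.

**Definition 3.** Let $\beta(t)\to0$ as $t\to\infty$. A $\Gamma$-Lipschitz protocol is *$(\Gamma,\beta)$-convergent for $\mathcal V$* if $|e(t)|\le\beta(t)$ whenever $e_0=0$, $z(0)=0$, and $d$ is a constant in $\mathcal V$ with $|d|\le1$.

The goal is to find the least order that can be achieved with constants independent of $N$.

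### C. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL

In the formation of [1], each feedback linearised robot obtains its error $e_i\in\mathbb R^2$ from a virtual leader and has at most three neighbours. We keep the delayed couplings of layer 0 from the simulations in that paper:
$$F_i(t,e_t)=0.642\sum_{j\in\mathcal N_i}\tanh\big(0.1\,(e_j-e_i)(t-\tau_0(t))\big),\qquad 0\le\tau_0(t)\le0.2 .$$
Then (2) holds with $\ell=1$ and $\tau=0.2$. One robot is subject to a constant and another to a ramp, so $n=m=2$ and $\bar d\in\mathcal P_2(\mathcal S_2)$. The protocol is not told which robots these are.

## IV. MAIN METHODOLOGICAL RESULTS

### A. NECESSARY AND SUFFICIENT CONDITIONS FOR SCALABILITY

We first describe the protocol associated with a code $(E,D)$ of length $Q$ and distortion $\Delta$. Let $\Lambda=\Lambda(m)\ge1$ be such that every real polynomial $p$ of degree below $m$ satisfies
$$\max\{|p(x)|,|p'(x)|\}\le\Lambda\max_{1\le l\le m}|p(-2l)|,\qquad -2m-2\le x\le1.$$
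Such a constant exists by Lagrange interpolation. Set
$$A=\Lambda\Delta,\qquad \varepsilon=\frac1{68A},\qquad k=\frac\ell\varepsilon,\qquad h=1+\frac\tau\varepsilon,\qquad\eta=\frac1{\mathrm e^{kh}-1}. \tag{5}$$

The layers are $z^0,\dots,z^m\in\mathbb R^Q$, with superscripts read modulo $m+1$. Let $t_j=2jh$, and call $[t_j-h,t_j+h)$ *slot $j$*. During slot $j$, let $\pi_j$ be the $\mathbb R^M$-valued polynomial of degree below $m$ determined by
$$\pi_j(t_{j-l})=D(z^{j-l}),\qquad l=1,\dots,m.$$
The control is
$$u(t)=-k\,e(t)-\pi_j(t). \tag{6}$$
The layers receive the delayed errors $\tilde e_i(t)=e_i(t-\tau_i(t))$, where the $\tau_i(t)\in[0,\tau]$ are measurable and unknown. Only layer $j$ moves in slot $j$, and it moves only during $[t_j-h,t_j)$, according to
$$\begin{aligned}\dot z^j&=k(\xi-z^j),\\ \xi(t)&=E\big(\pi_j(t_j)+k\tilde e(t)\big)+\eta\big[E(\pi_j(t_j))-E(\pi_j(t_{j-m-1}))\big].\end{aligned} \tag{7}$$

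The resting layers hold codes of the last $m$ samples of the disturbance, and $\pi_j$ extrapolates them. The local feedback makes $ke$ approximate the prediction error. Hence $\pi_j(t_j)+k\tilde e$ is a fresh sample that depends only weakly on the layers. The term in $\eta$ lets layer $j$ reach the new code exactly at time $t_j$ when the prediction is correct.

**Proposition 1 (metric internal model principle).** *Let $\mathcal V\subset\mathbb R^M$ be non-empty.*

1. *Given a code for $\mathcal V$ of length $Q$ and distortion $\Delta$, the protocol (5)–(7) has order $(m+1)Q$. For every network (1)–(2) and all delays $\tau_i$, it is $(\Gamma,\lambda)$-scalable for $\mathcal V$ with*
$$\Gamma=2k^2,\qquad\lambda=\frac{\ln2}{2(m+1)h}.$$
*The closed loop is also contracting: (4) holds for the distance between any two solutions, with $w$ replaced by the difference of their disturbances.*
2. *If a protocol of order $K$ is $(\Gamma,\lambda)$-scalable for $\mathcal V$ on some network (1)–(2), even with $m=1$ only, then $K\ge\dim_{\Gamma^2}\mathcal V$.*

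The proof is in Appendix A. The constants in (5) involve neither $N$ nor $Q$, which gives the following characterisation.

**Corollary 1.** *Fix $m$, $\ell$ and $\tau$, and consider a sequence of networks (1)–(2) with profile sets $\mathcal V_N$. Protocols of order $O(K_N)$ that are scalable with constants independent of $N$ exist if and only if $\dim_\Delta\mathcal V_N=O(K_N)$ for some fixed $\Delta$.*

**Remark 1.** Delays from the layers to the agents are harmless. The layers read in slot $j$ have been at rest since time $t_j-2h$, and $h\ge\tau$. Reading them with any delay up to $\tau$ therefore leaves (6) unchanged, provided that their initial histories are constant.

**Remark 2.** Contraction is used in [1], [2] as a sufficient condition. By Proposition 1 it costs little in terms of order: any scalable protocol of order $K$ can be replaced by a contracting one of order at most $(m+1)K$, with constants that still do not involve $N$.

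### B. SPARSE AND SINGLE-SOURCE DISTURBANCES

**Proposition 2.** *The following hold for $\mathcal V=\mathcal S_s$, with an absolute constant $C$.*

1. *The protocol (5)–(7) can be built with $\Delta\le C\log_2\log_2(4ns)$ and order*
$$K\le C(m+1)\,ns\ln(2N/s).$$
2. *For every integer $L\ge1$, it can be built with $\Delta=4L$ and order*
$$K\le52(m+1)L\,(ns)^{1+1/(2^L-1)}\ln(2\mathrm e\,nN).$$
3. *Every $(\Gamma,\lambda)$-scalable protocol has order*
$$K\ge\frac{s\ln(2N/s)}{\ln(2\Gamma^2+1)}.$$
*Every $(\Gamma,\beta)$-convergent protocol has order $K\ge c\,s\ln(2N/s)$, where $c>0$ depends only on $\Gamma,\beta,\ell,\tau$.*

The proof is in Appendix B. For fixed $m,n,\ell$, part 1 has $\Gamma=O((\log\log s)^2)$. By part 3, its order is then within a factor $O(\log\log\log s)$ of the best possible at that gain. Part 2 has constants independent of both $N$ and $s$, with an exponent of $s$ arbitrarily close to one.

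**Remark 3.** Sharing can be kept local. Suppose that the agents form clusters of size $N_0$, each with at most $s$ disturbed members. A product of codes has the largest distortion of its factors, so one code per cluster gives the constants of part 1. For fixed $m,n$ this uses $O((s/N_0)\ln(2N_0/s))$ states per agent. The protocol then communicates only within clusters, while $F$ may couple them arbitrarily.

The next result shows that the saving needs both structure in the disturbance and nonlinearity in the protocol.

**Proposition 3.** *Consider a $(\Gamma,\lambda)$-scalable protocol of order $K$.*

1. *If $\mathcal V=\mathbb R^M$, then $K\ge mnN$. The same bound holds for $\mathcal V=\mathcal S_1$ if $a$ and $b$ are linear in $(z,e_t)$.*
2. *Let $\mathcal V=\mathcal S_1$ and $F=0$. Suppose that, for some $k>0$ and $H\in\mathbb R^{q\times M}$ with $q\ge1$, the protocol has the form*
$$\dot z=\bar a(t,z,He_t),\qquad u=-ke+\bar b(t,z,He_t).$$
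*Then $q\ge nN/(1+k\Gamma)$, whatever the order.*

The proof is in Appendix C. By part 1, the order used in [1] is optimal for unstructured disturbances, and the factor $m+1$ in Proposition 1 cannot be lowered below $m$. Part 2 rules out feeding the layers with $o(N)$ compressed sensing measurements, because a small residual spread over all agents can hide a large local disturbance from them.

Finally, let $n=1$, and let $G$ be a connected graph on the $N\ge2$ agents, with diameter $R$. A source at vertex $j$ produces the profile $\varphi^j$ given by $\varphi^j_i=1-\operatorname{dist}(i,j)/R$. Put
$$\mathcal V_G=\{\mu\varphi^j:\ \mu\in\mathbb R,\ 1\le j\le N\}.$$

**Proposition 4.** *Fix $m$, $\ell$ and $\tau$.*

1. *There are scalable protocols for $\mathcal V_G$, with constants independent of $N$, of order $3(m+1)$ on square grids and $O(\ln N)$ on planar graphs. For each fixed $L\ge2$, order $O(N^{1/L}\ln N)$ is achievable on all graphs.*
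2. *Suppose that $G$ has degrees at most $\nu$. Suppose also that, for some $\alpha>0$, every set of at most $N/2$ vertices has a closed neighbourhood at least $1+\alpha$ times as large. Then, for large $N$, every $(\Gamma,\lambda)$-scalable or $(\Gamma,\beta)$-convergent protocol for $\mathcal V_G$ has order at least $N^c$. Here $c>0$ depends only on $\nu,\alpha,\Gamma,\beta,\ell,\tau$.*

The proof is in Appendix D. Both $\mathcal S_1$ and $\mathcal V_G$ are unions of $N$ lines. Yet the first needs $\Theta(\log N)$ states, and on an expander the second needs exponentially more.

### C. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL (CONTINUED)

For $s=2$ a Kautz–Singleton code [15] is enough. Let $p$ be an odd prime, and label the robots by distinct polynomials over $\mathbb F_p$ of degree at most $(p-1)/2$. For each $(x,y)\in\mathbb F_p^2$, form the group of robots whose label takes the value $y$ at $x$.

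Each robot lies in $p$ groups and shares at most $(p-1)/2$ of them with any other robot. So, whichever two robots are disturbed, every robot has a group that contains no disturbed robot other than itself.

The encoder records, for each group and each of the two coordinates, the largest positive part and the largest negative part. A robot decodes each part as the minimum over its groups and subtracts the two results. This is a code for $\mathcal S_2$ with $Q=4p^2$ and $\Delta=2$. The protocol has three layers, and (6) becomes
$$u(t)=-ke(t)-D(z^{j-1})-\frac{t-t_{j-1}}{2h}\big(D(z^{j-1})-D(z^{j-2})\big).$$

## V. VALIDATION

The evaluation is analytical, and we report no simulations or hardware experiments. The code above serves up to $p^{(p+1)/2}$ robots with $12p^2$ states.

| Robots | $p$ | States in [1] (minimal for linear protocols) | States in (5)–(7) |
|---|---|---|---|
| 1 860 | 7 | 7 440 | 588 |
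| 1 771 561 | 11 | 7 086 244 | 1 452 |

Both rows have the same guarantees, for every pair of disturbed robots and every bounded residual. For $m=2$ one may take $\Lambda=4$, so (5) gives $k=544$ and $h=109.8$. These values come from worst-case estimates that we have not optimised. They are far from the tuned gains of [1] and are not proposed as a tuning for that hardware.

## VI. CONCLUSIONS AND FUTURE WORK

For fully actuated Lipschitz networks with bounded delays, the order needed for scalable rejection of polynomials is, up to a factor $m+1$, the max-norm embedding dimension of the profile set. For a fixed number of disturbed agents this is exponentially smaller than the order of any linear protocol.

Two questions remain open. We do not know whether the factor $\log\log s$ in Proposition 2 can be removed at order $O(s\log(2N/s))$. Also, the general converse in Proposition 1 uses the bound on the layers in (4). Without that bound we obtain only the approximate embeddings of Lemma 4 below, which suffice for our examples but do not give a general equivalence.

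## APPENDIX

### A. PROOF OF PROPOSITION 1

*Part 1.* Holding some variables still while another relaxes to a target is a known way of iterating a map with a differential equation [19]. Here the relaxation must also be exact on unbounded signals and stable in feedback. From (5),
$$\frac\ell k=\varepsilon,\qquad\frac\tau h\le\varepsilon,\qquad\max\{\eta,\ \mathrm e^{-kh/2}\}\le\frac1{kh}\le\varepsilon. \tag{8}$$
For $t\in[t_{j-m-1},t_j+h]$, the map $z\mapsto\pi_j(t)$ is $A$-Lipschitz. The right-hand sides of (6) and (7) thus have Lipschitz constants at most $k+A$ and $k(k+3A)$. Both are at most $2k^2$.

*Step 1: the zero-error solution.* Let $\bar d\in\mathcal P_m(\mathcal V)$ and $w=0$. Suppose that at the start of slot $j$ the error history is zero and $z^{j-l}=E(\bar d(t_{j-l}))$ for $l=1,\dots,m+1$. Then $\pi_j=\bar d$, so $e$ stays zero.

Layer $j$ starts at $z_-=E(\bar d(t_{j-m-1}))$. Its target is the constant $\xi=z_++\eta(z_+-z_-)$, where $z_+=E(\bar d(t_j))$. Since $(1-\mathrm e^{-kh})\eta=\mathrm e^{-kh}$,
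$$z^j(t_j)=\mathrm e^{-kh}z_-+(1-\mathrm e^{-kh})\xi=z_+ .$$
The hypothesis therefore holds for slot $j+1$. Starting from slot 0, this defines a solution $(0,z^{\bar d})$. It remains to prove contraction, of which (4) is then a special case.

*Step 2: bounds within a slot.* Take two solutions on $[t_0,\infty)$, and let the prefix $\delta$ denote the difference between them. Put
$$W=\sup|\delta d|,\qquad y=k\,\delta e,\qquad V(t)=\max\Big\{|\delta z(t)|,\ \frac{\|y_t\|}{4A}\Big\}.$$
Let $t'\ge t_0$ lie in slot $j$, and write $V'=V(t')$. For the rest of the slot $\delta\pi_j$ is a fixed polynomial, and
$$|\delta\pi_j|\le AV',\qquad|\delta\dot\pi_j|\le AV'/h\qquad\text{on }[t_{j-m-1},t_j+h]. \tag{9}$$
With $\omega=\delta F+\delta d$, equations (1), (2) and (6) give
$$\dot y=k(-y-\delta\pi_j+\omega),\qquad|\omega|\le\varepsilon\|y_t\|+W.$$
Let $Y$ be the maximum of $|y|$ on $[t'-\tau,t_j+h]$. Variation of constants expresses $y(t)$ as a weighted average of $y(t')$ and of values of $\omega-\delta\pi_j$. Hence $Y\le\max\{4AV',\,AV'+\varepsilon Y+W\}$, and so
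$$Y\le4AV'+2W,\qquad|\omega|\le4\varepsilon AV'+2W. \tag{10}$$
It follows that $|\delta\xi|\le AV'+Y+2\eta AV'\le6AV'+2W$. The same averaging argument applied to (7) yields
$$V(t)\le6AV'+2W,\qquad t'\le t\le t_j+h. \tag{11}$$

*Step 3: a complete slot.* Now let $t'=t_j-h$. The variable $\zeta=y+\delta\pi_j$ satisfies
$$\dot\zeta=k\big(-\zeta+\omega+\delta\dot\pi_j/k\big),\qquad|\zeta(t')|\le5AV'.$$
By (8)–(10),
$$|\zeta(t)|\le(5+4+1)\varepsilon AV'+2W,\qquad t_j-h/2\le t\le t_j+h. \tag{12}$$
Since $\tau\le h$ and $10\varepsilon\le1$, we obtain
$$\frac{\|y_{t_j+h}\|}{4A}\le\frac{2AV'+2W}{4A}\le\frac{V'}2+2W. \tag{13}$$

Next consider $t=t_j-r$ with $0<r\le h$, and put $t''=t-\tau_i(t)$. For agent $i$, the difference between the arguments of the first $E$ in (7) is
$$\delta\pi_{j,i}(t_j)+y_i(t'').$$

- If $r\le h/4$, then $t''\in[t_j-h/2,t_j]$. The difference equals $\zeta_i(t'')+\delta\pi_{j,i}(t_j)-\delta\pi_{j,i}(t'')$. By (9) and (12), its norm is at most $(10\varepsilon+(r+\tau)/h)AV'+2W$.
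- If $r>h/4$, then (9) and (10) bound its norm by $5AV'+2W\le(20r/h)AV'+2W$.

The term in $\eta$ adds at most $2\varepsilon AV'$. In both cases, therefore,$$|\delta\xi(t_j-r)|\le(13\varepsilon+20r/h)AV'+2W.$$
Using $\int_0^\infty kr\,\mathrm e^{-kr}dr=1/k$ and (8),
$$|\delta z^j(t_j)|\le\mathrm e^{-kh}V'+\int_0^hk\mathrm e^{-kr}|\delta\xi(t_j-r)|\,dr\le34\varepsilon AV'+2W=\frac{V'}2+2W. \tag{14}$$

*Step 4: iteration.* Let $U=(V-4W)_+$. By (13) and (14), at the end of a complete slot both the history term of $V$ and the rewritten layer are at most $4W+U(t')/2$. The other layers have not moved. Thus $U$ does not increase from one slot boundary to the next. Since every layer is rewritten within $m+1$ slots, $U$ is at least halved over that period.

By (11), $U\le6AV(t_0)$ at the first boundary at or after $t_0$. The interval $[t_0,t]$ contains at least $(t-t_0)/(2h)-2$ complete slots. Hence $U\le24A\mathrm e^{-\lambda(t-t_0)}V(t_0)$ at the last boundary in that interval. One more use of (11) gives
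$$V(t)\le144A^2\mathrm e^{-\lambda(t-t_0)}V(t_0)+26AW.$$
If $[t_0,t]$ contains no boundary, this follows directly from (11).

Finally, $k/(4A)=17\ell$, so $\rho=\max\{\|\delta e_t\|,|\delta z|\}$ satisfies $\rho\le V\le17\ell\rho$. Both $144\cdot17A^2\ell$ and $26A$ are at most $2k^2$. This proves part 1.

*Part 2.* Each constant $v\in\mathcal V$ has a solution $(0,z^v)$. By (1), $b(t,z^v(t),0)=-v$ for almost every $t$. The Lipschitz bound on $b$ and the continuity of $z^v$ give
$$|v-v'|\le\Gamma|z^v(t)-z^{v'}(t)|\qquad\text{for all }t\ge0 .$$
On the other hand, $(0,z^{v'})$ is a solution for $\bar d=v$ and $w=v'-v$. So (4) gives
$$\limsup_{t\to\infty}|z^v(t)-z^{v'}(t)|\le\Gamma|v-v'|.$$

Fix $v_0\in\mathcal V$ and a countable dense subset of $\mathcal V$. A diagonal argument provides a sequence of times tending to infinity along which $(z^v-z^{v_0})/\Gamma$ converges for every $v$ in that subset. The limits $E(v)\in\mathbb R^K$ satisfy
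$$\Gamma^{-2}|v-v'|\le|E(v)-E(v')|\le|v-v'|.$$
Extend $E$ to $\mathcal V$ by continuity and apply Lemma 1. ∎

### B. PROOF OF PROPOSITION 2

The code is a cascade. Each stage stores most entries through group maxima, as in [14], and passes the rest to the next stage. Cascades of filters of this kind appear in [20]. The difficulty here is that subtracting a decoded approximation can double the Lipschitz constant at every stage. We avoid this by using only maxima and minima in the encoder.

Let $\mathcal B$ be a family of subsets of $[P]=\{1,\dots,P\}$. An index $i$ is *hidden* by $S\subset[P]$ if every $B\in\mathcal B$ that contains $i$ meets $S\setminus\{i\}$. The next lemma is a standard random construction from group testing (compare [21]).

**Lemma 3.** *For integers $1\le r\le\sigma\le P$, there is a family covering $[P]$, with at most $13(\sigma^2/r)\ln(\mathrm eP/\sigma)$ members, for which every set of size at most $\sigma$ hides fewer than $r$ indices.*

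*Proof.* Put $X=(\sigma^2/r)\ln(\mathrm eP/\sigma)\ge1$. Draw $\lceil4\mathrm eX\rceil$ independent sets, each containing every index independently with probability $1/(2\sigma)$.

Fix sets $S$ and $T$ of sizes $\sigma$ and $r$. A random set meets $S\cup T$ in exactly one index, and that index belongs to $T$, with probability at least
$$\frac r{2\sigma}\Big(1-\frac1{2\sigma}\Big)^{2\sigma-1}\ge\frac r{2\mathrm e\sigma}.$$
If this happens for one of the sets drawn, then $S$ does not hide all of $T$. The probability that it never happens is less than $(\mathrm eP/\sigma)^{-2\sigma}$. There are at most $(\mathrm eP/\sigma)^{2\sigma}$ pairs $(S,T)$, so some outcome works for all of them.

Shrinking $S$ cannot hide more indices, and neither can adding $[P]$ to the family. The total size is at most $4\mathrm eX+2\le13X$. ∎

*One stage.* Fix such a family. For $x\in\mathbb R_+^P$ and $y\in\mathbb R^{\mathcal B}$, define
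$$\Phi(x)_B=\max_{i\in B}x_i,\qquad\Psi(y)_i=\min_{B\ni i}y_B,\qquad\theta(x)_i=\min_{B\ni i}\ \max_{l\in B\setminus\{i\}}x_l,$$
where an empty maximum is zero. These maps are 1-Lipschitz, and
$$\Psi(\Phi(x))=\max\{x,\theta(x)\}. \tag{15}$$
The support of $\theta(x)$ is the set of indices hidden by the support of $x$.

The stage stores $y=\Phi(x)$ and $y'=\Phi(\theta(x))$, and passes on
$$x^{\rm next}=\min\{x,\Psi(y')\}.$$
All three are 1-Lipschitz functions of $x$. By (15), $\Psi(y')\ge\theta(x)$. Using (15) again,
$$x-x^{\rm next}=\big(x-\Psi(y')\big)_+=\big(\Psi(y)-\Psi(y')\big)_+ . \tag{16}$$
The part removed from $x$ is thus a 2-Lipschitz function of the stored data.

If $x$ has at most $\sigma$ non-zero entries, then $\theta(x)$ and $\theta(\theta(x))$ each have at most $r-1$. Since $\Psi(y')$ is the maximum of these two vectors, $x^{\rm next}$ has at most $2(r-1)$ non-zero entries.

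*The cascade.* Let $P=2nN$ and $\sigma_0=ns$. Map $v$ to $x=(v_+,(-v)_+)\in\mathbb R_+^P$. This map is 1-Lipschitz and has a 2-Lipschitz left inverse. For $v\in\mathcal S_s$, the vector $x$ has at most $\sigma_0$ non-zero entries.

Choose real numbers $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_L>0$ with $\sigma_{L-1}\ge1$ and $\sigma_L<2$. In stage $j=0,\dots,L-1$, apply Lemma 3 with
$$\sigma=\lfloor\sigma_j\rfloor,\qquad r=\lfloor\sigma_{j+1}/2\rfloor+1\le\sigma.$$
By induction, the input of stage $j$ has at most $\sigma_j$ non-zero entries. The last stage has $r=1$ and passes on zero.

The encoder is 1-Lipschitz, because each of its coordinates is a composition of 1-Lipschitz maps. Summing (16) over the stages recovers $x$ with Lipschitz constant $2L$, and hence $v$ with constant $4L$. Since $r>\sigma_{j+1}/2$ and $\sigma^2\ln(\mathrm eP/\sigma)$ increases on $[1,P]$,
$$\dim_{4L}\mathcal S_s\le52\sum_{j=0}^{L-1}\frac{\sigma_j^2}{\sigma_{j+1}}\ln\frac{\mathrm eP}{\sigma_j}. \tag{17}$$

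*Part 1.* Take $\sigma_j=\sigma_02^{-a_j}$ with $a_j=(3/2)^j-1$, and let $L\ge1$ be the first index with $\sigma_L<2$. Then $L=O(\log_2\log_2(4\sigma_0))$. The $j$-th summand in (17) is at most
$$2^{(1-a_j)/2}(1+a_j)\,\sigma_0\ln(\mathrm eP/\sigma_0).$$
The numerical factors have a finite sum, and $\ln(\mathrm eP/\sigma_0)\le3\ln(2N/s)$.

*Part 2.* Take $\sigma_j=\sigma_0\kappa^{1-2^j}$ with $\kappa=\sigma_0^{1/(2^L-1)}$. Then $\sigma_L=1$, and $\sigma_j^2/\sigma_{j+1}=\kappa\sigma_0$ for all $j$. Substituting in (17) gives the claim.

Part 3 requires an approximate version of the converse.

**Lemma 4.** *Suppose that a protocol of order $K$ is $(\Gamma,\beta)$-convergent for $\mathcal V$, and let $\gamma>0$. Then there is a 1-Lipschitz map $E$ from $\{v\in\mathcal V:|v|\le1\}$ to $\mathbb R^K$ such that*
$$|v-v'|\le\Delta|E(v)-E(v')|+\gamma, \tag{18}$$
*where $\Delta$ depends only on $\gamma,\Gamma,\beta,\ell,\tau$.*

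*Proof.* Put $\gamma'=\gamma/(4+2\ell+2\Gamma\mathrm e^\Gamma)$. Choose $t_*\ge1+\tau$ such that $\beta\le\gamma'$ on $[t_*-\tau,\infty)$. Compare the solutions that start from rest with $d=v$ and $d=v'$. By Gronwall's inequality,
$$|\delta z(t_*)|\le C_*|v-v'|,\qquad C_*=t_*\mathrm e^{(\Gamma+\ell)t_*}.$$
Hence $E(v)=z(t_*)/C_*$ is 1-Lipschitz.

On $[t_*,t_*+1]$ we have $\|\delta e_t\|\le2\gamma'$. Gronwall's inequality for (3) then gives
$$|\delta z(t)|+2\gamma'\le\mathrm e^\Gamma\big(|\delta z(t_*)|+2\gamma'\big).$$
Integrating the difference of the two equations (1) over this interval yields
$$|v-v'|\le4\gamma'+2\ell\gamma'+\Gamma\mathrm e^\Gamma\big(|\delta z(t_*)|+2\gamma'\big).$$
This is (18) with $\Delta=\Gamma\mathrm e^\Gamma C_*$. ∎

*Part 3.* Consider the profiles that equal $\pm1$ in the first coordinate of exactly $s$ agents and vanish elsewhere. There are $2^s\binom Ns\ge(2N/s)^s$ of them, and their pairwise distances lie in $[1,2]$.

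For a scalable protocol, Proposition 1 maps them into a cube of side 2 in $\mathbb R^K$, with pairwise distances at least $\Gamma^{-2}$. Such a cube holds at most $(2\Gamma^2+1)^K$ points with this separation. For a convergent protocol, Lemma 4 with $\gamma=1/2$ gives the bound $(4\Delta+1)^K$ instead. Taking logarithms proves both claims. ∎

### C. PROOF OF PROPOSITION 3

*Part 1.* Run (3) with $e\equiv0$, and define
$$J(z(0))=\Big(\int_l^{l+1}u(t)\,dt\Big)_{l=0,\dots,m-1}\in\mathbb R^{mM}.$$
The map $J:\mathbb R^K\to\mathbb R^{mM}$ is Lipschitz. Its image contains the integrals of $-\bar d$ for every $\bar d\in\mathcal P_m(\mathcal V)$.

A scalar polynomial whose $m$ integrals all vanish has $m$ distinct roots. Integration is therefore an isomorphism from the $\mathbb R^M$-valued polynomials of degree below $m$ onto $\mathbb R^{mM}$. So $J$ is onto if $\mathcal V=\mathbb R^M$. It is also onto if the protocol is linear and $\mathcal V=\mathcal S_1$, because $J$ is then linear and $\mathcal P_m(\mathcal S_1)$ spans all these polynomials. A Lipschitz map does not increase Hausdorff dimension, so $K\ge mM$.

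*Part 2.* We may assume $q<M$. Put $\gamma=q/(M-q)$. We claim that there are $v\in\ker H$ and an index $i$ such that $v_i=1$ and $|v_l|\le\gamma$ for all $l\ne i$.

Suppose not. For each $i$, the compact convex set of vectors with these coordinates is then strictly separated from $\ker H$. This gives a vector $y^i$ in the row space of $H$ with
$$y^i_i=1,\qquad\gamma\sum_{l\ne i}|y^i_l|<1.$$
The matrix with rows $y^i$ has trace $M$, rank at most $q$, and spectral radius less than $1+1/\gamma=M/q$. These three facts are incompatible, which proves the claim.

Let $(0,z^0)$ be the solution for $d=0$. Since $Hv=0$, the pair $(v/k,z^0)$ is a solution for $d=v$. Write $v=\bar d+w$, where $\bar d$ is the $i$-th unit vector and $|w|\le\gamma$. Letting $t\to\infty$ in (4) gives $1/k\le\Gamma\gamma$, which is the stated bound. ∎

### D. PROOF OF PROPOSITION 4

The profiles are non-negative and have norm one. By the triangle inequality, with equality in coordinate $j$,
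$$|\varphi^j-\varphi^{j'}|=\operatorname{dist}(j,j')/R. \tag{19}$$

*Part 1.* Suppose that $G$ embeds in $\mathbb R^Q$ with distortion $\Delta$. By (19), so do the profiles. Call their embedding $E_0$, and translate it so that $|E_0|\le1$.

Map $\mu\varphi$ to $(\mu,\mu E_0(\varphi))\in\mathbb R^{Q+1}$. Let $X=|\mu\varphi-\mu'\varphi'|$, and let $X'$ be the distance between the two images. Considering equal and opposite signs of $\mu,\mu'$ gives $|\mu-\mu'|\le2X$, and hence $|\mu'||\varphi-\varphi'|\le3X$. Thus $X'\le5X$. Conversely, $|\mu'||E_0(\varphi)-E_0(\varphi')|\le2X'$, so $X\le(1+2\Delta)X'$. By Lemma 1,
$$\dim_{15\Delta}\mathcal V_G\le Q+1.$$
The coordinates of a square grid give $Q=\Delta=2$, and Lemma 2 covers the other two cases. Proposition 1 completes the proof.

*Part 2.* We use the concentration argument that underlies the distortion bounds for expanders [22]. Balls grow by a factor $1+\alpha$ until they contain more than half of the vertices, so $R\le2\lceil\log_{1+\alpha}N\rceil$. We may therefore fix $\gamma=\gamma(\nu,\alpha)>0$ such that
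$$\gamma R\le\tfrac12\log_{\nu+1}N.$$

Proposition 1 or Lemma 4 provides a 1-Lipschitz map $E$ that satisfies (18), with $\Delta$ independent of $N$. By (19), the map $\chi(j)=R\,E(\varphi^j)$ is 1-Lipschitz on $G$, and
$$\operatorname{dist}(j,j')\le\Delta|\chi(j)-\chi(j')|+\gamma R.$$

Fix one coordinate of $\chi$. For an integer $r\ge0$, let $S_r$ be the set of vertices at which this coordinate exceeds its median by more than $r$. The set $S_0$ has at most $N/2$ vertices, and the closed neighbourhood of $S_r$ lies in $S_{r-1}$. Hence $S_r$ has at most $(N/2)(1+\alpha)^{-r}$ vertices. The same bound holds below the median.

Take $r=\lceil\log_{1+\alpha}(2K+2)\rceil$. Then at least $N/2$ vertices have all $K$ coordinates within $r$ of their medians. These vertices lie in a ball of radius $2\Delta r+\gamma R$. A ball of radius $x$ contains at most $(\nu+1)^x$ vertices, so
$$\log_{\nu+1}(N/2)\le2\Delta r+\tfrac12\log_{\nu+1}N.$$
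For large $N$ this gives $K\ge N^c$. ∎
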